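# On the optimal error of $PAC_n$ learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For every class on a product of $n$ countably infinite sets and every sufficiently small $\delta$, we determine the optimal error of $PAC_n$-learning from an ordered sample with confidence $1-\delta$, up to factors depending only on $n$. For the hardest trace of the class, the answer is an explicit polynomial in $\log(1/\delta)$, truncated at $1$, whose coefficients are given by sizes of shattered sets. Both results extend to measures whose coordinates are dependent within prescribed blocks.

## 1 Introduction

In classical PAC-learning, a nontrivial class of VC-dimension $d$ has optimal error of order $\min\{1,(d+\log(1/\delta))/m\}$, where $m$ is the sample size and $1-\delta$ is the confidence. The upper bound is due to Hanneke [10]. Kuriyama and Takeuchi [12], working with Kobayashi, proposed $PAC_n$-learning, in which the learner sees all slices of the target through the sample points. Their main theorem relates it to the $VC_n$-dimension of [4], through the lower bound $d(1-\sqrt[n]{2(\epsilon+\delta)})$ on the sample complexity when $VC_n\ge d$.

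Their proof replaces the class by its trace on a shattered box. As Chernikov and Towsner observe in a revision of [5], the conclusion can fail for the class itself (Example 11 below). In the other direction, [5] gives a qualitative derivation of learnability from finite $VC_n$-dimension. Coregliano and Malliaris [6] characterize the related model of sample completion by the same dimension.

In this article we prove matching upper and lower bounds for each individual class, in $m$ and $\delta$ simultaneously. Let the spaces be countably infinite, $m\ge2$ and $\delta\le16^{-n-1}$. The first part of Theorem 4 expresses the optimal error of a class by a guessing game on finite boxes. The second part shows that the largest optimal error among the traces of the class has order

$$\min\Big\{1,\ \frac1{m^n}\sum_{k=0}^n v_k(m)\log^{n-k}\frac1\delta\Big\},$$

where $v_k(m)$ is the largest size of a shattered subset of a $k$-dimensional axis-parallel grid of side $m$. This expression is an upper bound for the class itself, and it is the exact order if the class is closed under subsets. For $n=1$ it is the classical rate.

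For the trace considered in [12], the theorem replaces their bound by the exact order $(d+\log(1/\delta))/\epsilon^{1/n}$ when $\epsilon$ and $\delta$ are small. It also allows dependent coordinates, including arbitrary measures on the product. Our learners need not output a member of the class, and they receive the sample as a sequence, as in the earlier versions of [5]. The lower bounds apply a fortiori to the learners of [12], which are not told the order or the multiplicities.

Several ideas come from earlier work. Guessing rules are a form of the one-inclusion strategies of [11]; see also [7] for their relation to PAC-learning. Voting over initial segments of the sample, analysed by a forward and a backward martingale, is the method of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1]. We extend it to several parameters by iterating a Rosenthal inequality, as Giné, Latała and Zinn [9] do for U-statistics.

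## 2 The optimal error and shattered sets

Fix countably infinite sets $X_0,\dots,X_{n-1}$, their product $X$, and a nonempty class $\mathcal C\subset2^X$. We identify sets with their indicator functions, and a natural number $r$ with $\{0,\dots,r-1\}$. Logarithms are natural.

We also fix a partition of the $n$ coordinates into $r$ nonempty blocks. Let $Z_j$ be the product of the $X_i$ in the $j$-th block, and write a point of $X=\prod_{j<r}Z_j$ as $a=(a_j)_{j<r}$. A measure is *admissible* if it has the form $\mu=\prod_{j<r}\mu_j$, where $\mu_j$ is any probability measure on $Z_j$. The setting of [12] is $r=n$. When $r=1$, every probability measure is admissible.

For $z\in Z_j$, let $D(z)$ be the set of points of $X$ that agree with $z$ in at least one coordinate of the $j$-th block. For $\bar a=(a^1,\dots,a^m)\in X^m$, put $D(\bar a)=\bigcup_{l,j}D(a^l_j)$. This is the set $D_n(\bar a)$ of [12], whatever the partition.

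**Definition 1.**

1. A *learning function* $H$ assigns a subset of $X$ to each pair $(\bar a,f|_{D(\bar a)})$.
2. $\operatorname{err}_{\mathcal C}(m,\delta)$ is the infimum of those $\epsilon>0$ for which some $H$ satisfies
$$\mu^m\big(\{\bar a:\mu(H(\bar a,f|_{D(\bar a)})\,\Delta\, f)>\epsilon\}\big)\le\delta$$
for all $f\in\mathcal C$ and all admissible $\mu$.
3. The *trace* of $\mathcal C$ on $G\subset X$ is $\mathcal C|_G=\{f\cap G:f\in\mathcal C\}$, regarded as a class on $X$. We put $\operatorname{err}^*_{\mathcal C}(m,\delta)=\sup_{G\subset X}\operatorname{err}_{\mathcal C|_G}(m,\delta)$.

Thus $\operatorname{err}_{\mathcal C}\le\operatorname{err}^*_{\mathcal C}$, with equality if $\mathcal C$ is closed under subsets.

**Definition 2.**

1. An *$m$-box* is a set $A=\prod_{j<r}A_j$ with $A_j\subset Z_j$ and $2\le|A_j|\le m$.
2. A *face* of $A$ is a set $F=\{a\in A:a_j=c_j\text{ for }j\in I\}$, where $I\subset r$ and $c_j\in A_j$. Its codimension is $|I|$ and its dimension is $r-|I|$.
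3. A product $\prod_jA_j$ is *separated* if distinct elements of each $A_j$ differ in every coordinate. This is automatic when $r=n$.
4. $v_k(m)$ is the largest size of a set that is shattered by $\mathcal C$ and lies in a $k$-dimensional face of a separated $m$-box.

Since the $X_i$ are infinite, a nonempty separated product with sides of size at most $m$ extends to a separated $m$-box, for any $m\ge2$.

**Definition 3.** For an $m$-box $A$ and $a\in A$, put
$$V(a)=\bigcup_{j<r}\ \bigcup_{z\in A_j\setminus\{a_j\}}D(z).$$

1. A *guessing rule* on $A$ assigns a guess in $\{0,1\}$ to each pair $(a,f|_{V(a)})$. We write $M(f)$ for the set of $a\in A$ at which the guess differs from $f(a)$.
2. For $t\ge1$, the *$t$-cost* of the rule is the maximum of $t^{\operatorname{codim}F}|M(f)\cap F|$ over $f\in\mathcal C$ and faces $F$ of $A$.
3. $g_{\mathcal C}(m,t)$ is the least $w$ such that every $m$-box has a guessing rule of $t$-cost at most $w$.

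For fixed $m$ and $t$ the cost takes only finitely many values, so these extrema are attained. Below, $\lesssim$ and $\asymp$ denote inequality and equality up to positive factors depending only on $r$.

**Theorem 4.** *Let $m\ge2$, $0<\delta\le16^{-r-1}$ and $t=\log(1/\delta)$. For every nonempty class $\mathcal C\subset2^X$,*

1. $\displaystyle\operatorname{err}_{\mathcal C}(m,\delta)\asymp\min\{1,\ g_{\mathcal C}(m,t)/m^r\}$,
2. $\displaystyle\operatorname{err}^*_{\mathcal C}(m,\delta)\asymp\min\Big\{1,\ \frac1{m^r}\sum_{k=0}^rv_k(m)\,t^{r-k}\Big\}$.

We keep these assumptions on $m,\delta,t$ throughout. Part 1 is proved in Sections 2.1 and 2.2, and part 2 in Section 2.3.

### 2.1 A learning function gives a guessing rule

The idea is that a face can be given extra mass at a price of only $\sqrt\delta$ in the probability of any sample. A learner with confidence $1-\delta$ must therefore be accurate on every face.

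**Proposition 5.** $\min\{1,g_{\mathcal C}(m,t)/m^r\}\le4(32r)^r\operatorname{err}_{\mathcal C}(m,\delta)$.

*Proof.* Let $H$ and $\epsilon$ be as in Definition 1, and put $s=\min\{t,m\}$. It suffices to show that
$$g_{\mathcal C}(m,s)\le4(32r)^r\epsilon m^r.\tag{1}$$
This is clear if $t\le m$. If $t>m$ and $g_{\mathcal C}(m,t)>0$, then on some box every rule makes a mistake. A face of dimension $0$ then gives $g_{\mathcal C}(m,s)\ge m^r$, so (1) again suffices.

Fix an $m$-box $A$. Choose two elements of each $A_j$, and let $B\subset A$ be the product of these pairs. For each $a\in A$ choose $b(a)\in B$ with $b(a)_j\ne a_j$ for all $j$.

For $b\in B$, let $\nu^b_j$ give mass $1/m$ to each element of $A_j\setminus\{b_j\}$ and the remaining mass to $b_j$. Let $\Pr_b$ be the law of $m$ independent points from $\prod_j\nu^b_j$. Let $E_a$ be the event that $a^l_j\in A_j\setminus\{a_j\}$ for all $l$ and $j$. Then
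$$\Pr\nolimits_{b(a)}(E_a)=(1-1/m)^{mr}\ge4^{-r}.$$
On $E_a$ we have $D(\bar a)\subset V(a)$. So we obtain a guessing rule by guessing at $a$ the more likely value of $H(\bar a,f|_{D(\bar a)})(a)$ under $\Pr_{b(a)}(\,\cdot\mid E_a)$. Ties, here and later, are resolved in favour of $0$.

Fix $f\in\mathcal C$, a face $F=\{a\in A:a_j=c_j\text{ for }j\in I\}$, and $b\in B$. Write $h=H(\bar a,f|_{D(\bar a)})$ and $M_b=\{a\in M(f)\cap F:b(a)=b\}$. By the choice of the rule,
$$\Pr\nolimits_b(a\in h\Delta f)\ge2\cdot4^{-r-1}\qquad(a\in M_b).\tag{2}$$

Put $\eta=s/(4rm)\le1/4$. For $j\in I$, let $\mu_j$ be $(1-\eta)\nu^b_j$ plus an atom of mass $\eta$ at $c_j$. For $j\notin I$, let $\mu_j=\nu^b_j$. The measure $\mu=\prod_j\mu_j$ satisfies
$$\mu^m\ge(1-\eta)^{rm}\Pr\nolimits_b\ge e^{-s/2}\Pr\nolimits_b\ge\sqrt\delta\,\Pr\nolimits_b.$$
Hence $\Pr_b(\mu(h\Delta f)>\epsilon)\le\sqrt\delta\le4^{-r-1}$. Also, each $a\in M_b$ has
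$$\mu(\{a\})\ge\eta^{|I|}m^{|I|-r}\ge s^{|I|}(4rm)^{-r}.$$
Taking expectations under $\Pr_b$ and using (2), we get
$$\epsilon\ge\mathbb E\big[\mu(h\Delta f)\,\mathbf 1_{\mu(h\Delta f)\le\epsilon}\big]\ge|M_b|\,4^{-r-1}s^{|I|}(4rm)^{-r}.$$
Summing over the $2^r$ choices of $b$ proves (1). □

### 2.2 Guessing rules give a learning function

We start with an inequality of Burkholder–Rosenthal type (cf. [3]). We prove it because we need the factor in front of the main term to be independent of $p$.

**Lemma 6.** *Let $p\ge2$ be an integer. Let $Y_1,\dots,Y_N$ be bounded nonnegative random variables adapted to a filtration $(\mathcal F_k)_{k=0}^N$. Put $y_k=\mathbb E[Y_k\mid\mathcal F_{k-1}]$ and $Q=(\sum_k\mathbb EY_k^p)^{1/p}$. Then*
$$\Big\|\sum Y_k\Big\|_p\le2\Big\|\sum y_k\Big\|_p+12pQ,\qquad\Big\|\sum y_k\Big\|_p\le2\Big\|\sum Y_k\Big\|_p+12pQ.$$

*Proof.* Write $u_+=\max\{u,0\}$. For all real $u,x$,
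$$(u+x)_+^p\le u_+^p+pu_+^{p-1}(x+|x|/3)+(4p|x|)^p.\tag{3}$$
This is clear for $u\le0$. For $u>0$, the remainder in the first order Taylor expansion is at most $\frac12p^2x^2(u+|x|)^{p-2}$. If $3p|x|\le u$, then $(u+|x|)^{p-2}\le2u^{p-2}$, and the remainder is at most $pu^{p-1}|x|/3$. Otherwise $u+|x|\le4p|x|$, and it is at most $(4p|x|)^p$.

Take either $x_k=Y_k-2y_k$ for all $k$, or $x_k=y_k-2Y_k$ for all $k$. In both cases
$$\mathbb E[x_k\mid\mathcal F_{k-1}]=-y_k,\qquad\mathbb E[\,|x_k|\mid\mathcal F_{k-1}]\le3y_k,\qquad\|x_k\|_p\le3\|Y_k\|_p.$$
Apply (3) with $u=\sum_{l<k}x_l$ and $x=x_k$. The middle term has nonpositive expectation. Summing over $k$ gives $\mathbb E(\sum_kx_k)_+^p\le(12pQ)^p$, and both inequalities follow. □

Put $K=\{k\in\omega:m/2<k\le m\}$. Then $\min K\ge2$, $|K|\ge m/2$ and $\sum_{k\in K}1/k\le1$.

**Lemma 7.** *Let $z^1,\dots,z^m$ be independent and identically distributed. For $k\in K$, let $\phi_k$ be a bounded nonnegative function of $z^1,\dots,z^k$ that is symmetric in $z^1,\dots,z^{k-1}$. Let $P\phi_k$ be its integral over $z^k$, and let $L\phi_k$ be the average of the $k$ functions obtained by exchanging $z^k$ with $z^l$, $1\le l\le k$. For every integer $p\ge2$,*
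$$\mathbb E\Big(\sum_kP\phi_k\Big)^p\le40^p\Big(\mathbb E\Big(\sum_kL\phi_k\Big)^p+p^p\sum_k\mathbb E\phi_k^p\Big).$$

*Proof.* Put $Q=(\sum_k\mathbb E\phi_k^p)^{1/p}$. Lemma 6 for the natural filtration gives $\|\sum P\phi_k\|_p\le2\|\sum\phi_k\|_p+12pQ$.

Let $\mathcal G_k$ consist of the events invariant under permutations of $z^1,\dots,z^k$. These $\sigma$-algebras increase as $k$ decreases. Moreover $\phi_k$ is $\mathcal G_{k-1}$-measurable and $\mathbb E[\phi_k\mid\mathcal G_k]=L\phi_k$. Lemma 6 in reverse order gives $\|\sum\phi_k\|_p\le2\|\sum L\phi_k\|_p+12pQ$. Therefore
$$\Big\|\sum P\phi_k\Big\|_p\le4\Big\|\sum L\phi_k\Big\|_p+36pQ\le40\max\Big\{\Big\|\sum L\phi_k\Big\|_p,\ pQ\Big\}.\qquad\square$$

**Proposition 8.** $\operatorname{err}_{\mathcal C}(m,\delta)\le6\cdot320^r\,g_{\mathcal C}(m,t)/m^r$.

*Proof.* Put $p=\lceil t\rceil\ge2$ and $w=g_{\mathcal C}(m,p)\le2^rg_{\mathcal C}(m,t)$. On each $m$-box fix a guessing rule of $p$-cost at most $w$.

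Let $S=(S_j)_{j<r}$, where $S_j\subset Z_j$ and $1\le|S_j|<m$, and put $D(S)=\bigcup_j\bigcup_{z\in S_j}D(z)$. From $f|_{D(S)}$ we define a hypothesis $h_S$ as follows.

- If $x\in D(S)$, let $h_S(x)=f(x)$.
- Otherwise $x_j\notin S_j$ for all $j$, so $\prod_j(S_j\cup\{x_j\})$ is an $m$-box in which $V(x)=D(S)$. Let $h_S(x)$ be the guess at $x$ of the rule on this box.

Given a sample $\bar a$ and $k=(k_j)_{j<r}\in K^r$, let $h_k=h_S$ with $S_j=\{a^l_j:l<k_j\}$. The learning function outputs the pointwise majority vote of the $h_k$.

Fix $f\in\mathcal C$ and an admissible $\mu$. Wherever the vote is wrong, at least half of the $h_k$ are wrong. So its error is at most $2^{r+1}\rho/m^r$, where
$$\rho=\sum_{k\in K^r}\mu(h_k\Delta f).$$

The variables $a^l_j$ are mutually independent. Let $\xi_k$ be the indicator that $h_k$ is wrong at the point $(a_j^{k_j})_{j<r}$. It depends only on the $a^l_j$ with $l\le k_j$, and for each $j$ it is symmetric in $a_j^1,\dots,a_j^{k_j-1}$.

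Let $P_j$ and $L_j$ be the operations of Lemma 7 on the variables of block $j$, with index $k_j$. For $I\subset r$, let $P_I$ and $L_I$ be their compositions over $j\in I$. Operations on different blocks commute, and an operation on one block preserves the symmetry in the others. We have $P_0\cdots P_{r-1}\xi_k=\mu(h_k\Delta f)$. For $I\subset r$ and $k_I\in K^I$, put
$$U_{I,k_I}=\sum_{k_{r\setminus I}\in K^{r\setminus I}}L_{r\setminus I}\,\xi_k.$$

**Claim A.** *For every sample, $U_{I,k_I}\le wp^{-|I|}$. Moreover $\sum_{k_I}\mathbb EU_{I,k_I}\le w$.*

*Proof of Claim A.* Fix $k$ and put $A=\prod_j\{a_j^l:l\le k_j\}$. Consider the tuples $(l_j)_{j<r}$ with $l_j\le k_j$ for all $j$ and $l_j=k_j$ for $j\in I$. The number $(\prod_{j\notin I}k_j)L_{r\setminus I}\xi_k$ counts those tuples for which $h_S(x)\ne f(x)$, where
$$x=(a_j^{l_j})_{j<r},\qquad S_j=\{a_j^l:l\le k_j,\ l\ne l_j\}.$$

For a counted tuple we have $x\notin D(S)$, so $x_j$ occurs exactly once among $a_j^1,\dots,a_j^{k_j}$. Hence $x$ determines the tuple, $A$ is an $m$-box, and $x$ is a mistake of the rule on $A$. All these $x$ lie in the face given by $x_j=a_j^{k_j}$ for $j\in I$. Therefore
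$$L_{r\setminus I}\,\xi_k\le wp^{-|I|}\prod_{j\notin I}\frac1{k_j}.$$
Summing over $k_{r\setminus I}$ gives the first assertion. Each $L_j$ preserves expectations, so $\sum_{k_I}\mathbb EU_{I,k_I}=\sum_k\mathbb E\xi_k$ does not depend on $I$. The first assertion with $I=\emptyset$ bounds this by $w$. □

**Claim B.** $\displaystyle\mathbb E\rho^p\le40^{rp}\sum_{I\subset r}p^{p|I|}\sum_{k_I}\mathbb EU_{I,k_I}^p$.

*Proof of Claim B.* For $0\le j\le r$, put
$$\Sigma_j=\sum_{I\subset j}p^{p|I|}\sum_{k_I}\mathbb E\Big(\sum_{k_{r\setminus I}}L_{j\setminus I}P_{r\setminus j}\,\xi_k\Big)^p.$$
Then $\Sigma_0=\mathbb E\rho^p$, and $\Sigma_r$ is the double sum in the claim.

Fix $j<r$, $I\subset j$ and $k_I$, and condition on the variables outside block $j$. Apply Lemma 7 to
$$\phi_{k_j}=\sum_{k_{r\setminus(I\cup\{j\})}}L_{j\setminus I}P_{r\setminus(j+1)}\,\xi_k\qquad(k_j\in K).$$
Take expectations, multiply by $p^{p|I|}$ and sum over $k_I$. The left side becomes the term of $\Sigma_j$ indexed by $I$. The two terms on the right become $40^p$ times the terms of $\Sigma_{j+1}$ indexed by $I$ and by $I\cup\{j\}$. Thus $\Sigma_j\le40^p\Sigma_{j+1}$, and the claim follows. □

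By Claim A, $\sum_{k_I}\mathbb EU_{I,k_I}^p\le(wp^{-|I|})^{p-1}w$. Claim B now gives
$$\mathbb E\rho^p\le40^{rp}w^p\sum_{I\subset r}p^{|I|}=40^{rp}w^p(1+p)^r\le(80^rw)^p.$$
By Markov's inequality, $\rho\le e\,80^rw$ with probability at least $1-e^{-p}\ge1-\delta$. On this event the error of the vote is at most $2e\,160^rw/m^r$, as required. □

Since the error is always at most $1$, Propositions 5 and 8 prove part 1 of Theorem 4.

### 2.3 Shattered sets determine the error of the hardest trace

We need a single rule that is good on all faces at once. Problems of this kind are studied in multi-group learning [2]. The lemma below loses an additive logarithm of the VC-dimension, which will be absorbed.

We use Hanneke's theorem [10] in the following form. There is an absolute constant $c_0\ge1$ such that, for every nonempty class of VC-dimension $v$ on a finite set, every $N\ge1$ and every $0<\gamma\le1/2$, some learner using $N$ independent labelled points has error at most $c_0(v+\log(1/\gamma))/N$ with probability at least $1-\gamma$. This holds for every distribution and every target in the class. (For a class with at most two members, any consistent learner in the class will do.)

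**Lemma 9.** *Let $Y$ be finite and let $\mathcal H\subset2^Y$ have VC-dimension $v\ge1$. Let $\mathcal F$ be a family of subsets of $Y$ such that each point lies in at most $\kappa$ members, where $\kappa\ge1$. Then there is a rule guessing $f(y)$ from $y$ and $f|_{Y\setminus\{y\}}$ which, for all $f\in\mathcal H$ and $F\in\mathcal F$, makes at most*
$$C_\kappa\big(VC(\mathcal H|_F)+\log(2v)\big)$$
*mistakes in $F$. Here $C_\kappa$ depends only on $\kappa$.*

*Proof.* For $F\subset Y$ and $\gamma\le1/2$, put $\beta(F,\gamma)=16\kappa c_0(VC(\mathcal H|_F)+\log(1/\gamma))$. From $\lfloor|F|/(8\kappa)\rfloor$ independent uniform labelled points of $F$, we can produce a hypothesis that has at most $\beta(F,\gamma)$ errors in $F$ with probability at least $1-\gamma$. This follows from Hanneke's theorem if $|F|\ge8\kappa$, and is trivial otherwise.

Put $b=\beta(Y,1/32)$, $\gamma=1/(32\kappa b)$ and $\beta_F=\beta(F,\gamma)$. Make the following independently:

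- such a hypothesis $h_0$ for $Y$, with failure probability $1/32$;
- such a hypothesis $h_F$ for each $F\in\mathcal F$, with failure probability $\gamma$;
- a labelled test set $W$, containing each point of $Y$ independently with probability $1/8$.

Let $h'_F=h_F$ if $W$ meets $F\cap(h_0\Delta f)$, and let $h'_F=h_0$ otherwise. Call the experiment *successful* if $|F\cap(h'_F\Delta f)|\le\beta_F$ for all $F\in\mathcal F$.

Condition on an $h_0$ with $|h_0\Delta f|\le b$. If $F$ misses $h_0\Delta f$, then $h'_F$ is correct on $F$. There are at most $\kappa b$ other sets $F$. Such a set violates the condition only if $h_F$ fails, or if $h_0$ has more than $\beta_F$ errors in $F$ and $W$ misses them all. This has probability at most $\gamma+(7/8)^{\beta_F}\le2\gamma$. So the experiment is unsuccessful with probability at most $1/32+2\kappa b\gamma<1/8$.

Let $h$ be the first subset of $Y$, in a fixed order, such that $|F\cap(h\Delta h'_F)|\le\beta_F$ for all $F\in\mathcal F$. If there is none, let $h=\emptyset$. On success $f$ is a candidate, and so $|F\cap(h\Delta f)|\le2\beta_F$ for all $F\in\mathcal F$.

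The construction reads $f$ only on a random set $R$ of points, drawn without reference to $f$. For each $y\in Y$,
$$\Pr(y\in R)\le\frac1{8\kappa}+\frac\kappa{8\kappa}+\frac18<\frac12.$$
Guess at $y$ the more likely value of $h(y)$ given $y\notin R$. This depends only on $y$ and $f|_{Y\setminus\{y\}}$.

If the guess is wrong, then $\Pr(y\in h\Delta f)\ge1/4$, and hence $\Pr(y\in h\Delta f\text{ and success})\ge1/8$. Summing over $y\in F$ shows that there are at most $16\beta_F$ mistakes in $F$. Finally, $\log(1/\gamma)$ is at most $\log(2v)$ times a constant depending only on $\kappa$. □

**Proposition 10.** *For any $t\ge1$, put $\Psi=\sum_{k=0}^rv_k(m)t^{r-k}$. Then $\sup_{G\subset X}g_{\mathcal C|_G}(m,t)\asymp\Psi$.*

*Proof.* Let $G$ be a shattered set of size $v_k(m)$ in a $k$-dimensional face of a separated $m$-box. Then $\mathcal C|_G=2^G$, and $a\notin V(a)$ for every $a\in G$. For a uniformly random $f\subset G$, any rule is therefore wrong at each point of $G$ with probability $1/2$. Hence $g_{\mathcal C|_G}(m,t)\ge v_k(m)t^{r-k}/2$. Choosing the best $k$ gives the lower bound.

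Passing to a trace does not increase any $v_k(m)$, so it remains to show that $g_{\mathcal C}(m,t)\lesssim\Psi$. Fix an $m$-box $A$. Let $A'_j$ consist of the elements of $A_j$ that differ from every other element of $A_j$ in every coordinate, and put $Y=\prod_jA'_j$. If $a\in A\setminus Y$, then $a\in V(a)$, so we can guess correctly at $a$. If $a\in Y$, then $Y\setminus\{a\}\subset V(a)$.

If $\mathcal C|_Y$ has only one member, no mistakes are needed. Otherwise $Y$ is a nonempty separated product, $v_0(m)=1$, and $\Psi\ge\max\{t^r,v_r(m)\}$. Apply Lemma 9 to $\mathcal C|_Y$ and the intersections of $Y$ with the faces of $A$, with $\kappa=2^r$. Since $Y$ extends to a separated $m$-box, every $k$-dimensional face $F$ of $A$ satisfies
$$|M(f)\cap F|\lesssim v_k(m)+\log(2\Psi).$$
For $k\ge1$ we have
$$t^{r-k}\log(2\Psi)\le\Psi^{1-1/r}\cdot r(2\Psi)^{1/r}\le2r\Psi,$$
so $t^{r-k}|M(f)\cap F|\lesssim\Psi$. For $k=0$ we have directly $t^r|M(f)\cap F|\le t^r\le\Psi$. □

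Applying part 1 of Theorem 4 to every trace and using Proposition 10 proves part 2. This completes the proof of Theorem 4.

## 3 Consequences and examples

We first recall why part 2 of the theorem has to be stated for traces.

**Example 11** (Chernikov and Towsner [5]). Let $r=n=2$, $X_0=\omega$ and $X_1=\omega\sqcup\{c_T:T\subset\omega^2\text{ finite}\}$. Let $\mathcal C$ consist of the sets $T\cup(\omega\times\{c_T\})$. Any slice $\{x\}\times X_1$ reveals $T$, so $\operatorname{err}_{\mathcal C}=0$ and $g_{\mathcal C}=0$. On the other hand $v_2(m)=m^2$, so $\operatorname{err}^*_{\mathcal C}\asymp1$.

Next we give the sharp form of the bound in [12].

**Corollary 12.** *Let $r=n$, and let $\mathcal C$ shatter a product $A$ of $n$ sets of size $d\ge1$. Then*
$$\operatorname{err}_{\mathcal C|_A}(m,\delta)\asymp\min\Big\{1,\Big(\frac{d+t}m\Big)^n\Big\}.$$
*Consequently, for $\epsilon$ below a constant depending on $n$, the optimal sample size for $\mathcal C|_A$ has order $(d+\log(1/\delta))/\epsilon^{1/n}$.*

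*Proof.* The class $\mathcal C|_A=2^A$ is closed under subsets and has $v_k(m)=\min\{d,m\}^k$. Apply part 2 of Theorem 4. □

More generally, if $A$ has sides $m\ge d_0\ge\dots\ge d_{n-1}\ge1$, then the class $2^A$ has $v_k(m)=d_0\cdots d_{k-1}$. With widely spaced sides and a suitable $t$, any one of the $n+1$ terms in the theorem exceeds all the others by an arbitrarily large factor. So none of them can be omitted.

Part 1 controls the price of confidence for an arbitrary class, without passing to traces.

**Corollary 13.** *Let $t\le m$ and $\delta_0=16^{-r-1}$. Either $\operatorname{err}_{\mathcal C}(m,\delta)=0$, or*
$$\operatorname{err}_{\mathcal C}(m,\delta_0)+(t/m)^r\ \lesssim\ \operatorname{err}_{\mathcal C}(m,\delta)\ \lesssim\ \operatorname{err}_{\mathcal C}(m,\delta_0)+t/m.$$

*Proof.* If $g_{\mathcal C}(m,t)>0$, then $g_{\mathcal C}(m,t)\ge t^r$. Together with monotonicity in $\delta$, this gives the lower bound. A face of positive codimension contributes at most $tm^{r-1}$ to the $t$-cost. Hence $g_{\mathcal C}(m,t)\le g_{\mathcal C}(m,\log(1/\delta_0))+tm^{r-1}$, which gives the upper bound. □

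For dependent coordinates, the following number takes the place of the $VC_n$-dimension. It equals $VC_n(\mathcal C)$ when $r=n$.

**Corollary 14.** *Let $d$ be the supremum of those $q$ for which $\mathcal C$ shatters a separated product $\prod_{j<r}A_j$ with all $|A_j|=q$.*

1. *For fixed $\delta\le16^{-r-1}$, we have $\operatorname{err}^*_{\mathcal C}(m,\delta)\to0$ as $m\to\infty$ if and only if $d<\infty$.*
2. *If all measures are allowed ($r=1$) and $1\le d<\infty$, then $\operatorname{err}^*_{\mathcal C}(m,\delta)\asymp\min\{1,(d+t)/m\}$, with constants independent of $n$.*

*Proof.* If $d=\infty$, then $v_r(m)=m^r$. Suppose $d<\infty$. A shattered subset of a separated $m$-box is an $r$-partite $r$-uniform hypergraph with no complete $r$-partite subhypergraph having parts of size $d+1$. By Erdős's theorem [8], such a hypergraph has $o(m^r)$ edges. Also $v_k(m)\le m^k$ for $k<r$, so the first assertion follows from Theorem 4. For the second, $v_0(m)=1$ and $v_1(m)=\min\{d,m\}$. □

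**Example 15.** On $\omega^2$, let $\mathcal C_1$ consist of all subsets of the diagonal, and let $\mathcal C_2$ consist of all subsets of $\{0\}\times\omega$. Both have $VC_2$-dimension $1$, and for both the largest number of patterns on an $m\times m$ box is $2^m$. For product measures and $t\le m$, Theorem 4 gives
$$\operatorname{err}_{\mathcal C_1}(m,\delta)\asymp\frac1m+\frac{t^2}{m^2},\qquad\operatorname{err}_{\mathcal C_2}(m,\delta)\asymp\frac tm.$$
At $t=\sqrt m$ these differ by a factor of order $\sqrt m$. So the $VC_n$-dimension and the shatter function together do not determine the optimal error, and both sides of Corollary 13 are attained. If all measures are allowed, Corollary 14 shows that $\mathcal C_2$ remains learnable and $\mathcal C_1$ does not.

Finally we turn to uncountable spaces. As in [12], a class is *countably separable* if it has a countable subclass $\mathcal C_0$ such that every member is a pointwise limit of a sequence from $\mathcal C_0$.

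**Proposition 16.** *Let the $X_i$ be infinite Borel subsets of Euclidean spaces, and let $\mathcal C$ be a nonempty countably separable class of Borel sets. Restrict Definition 1 to Borel measures, Borel sets $G$, and learning functions whose prediction at $x$ is jointly Borel in $(\bar a,x)$ for each target. Then part 2 of Theorem 4 and the lower bound in part 1 still hold.*

*Proof.* The lower bounds use only finitely supported measures and finite sets $G$.

For the upper bound, order each $Z_j$ lexicographically, so that a box $A$ is identified with a box of indices. The rule built in Proposition 10 reads only labels in $A$. It can be chosen as a function of two finite pieces of data: the pattern of equal coordinates in the $A_j$, and the family $\mathcal C|_A$. Both are Borel functions of $A$, because $\mathcal C|_A=\mathcal C_0|_A$.

With these rules the hypotheses $h_k$ of Proposition 8 are jointly Borel. Its proof then applies with $w$ a constant multiple of $\sum_kv_k(m)p^{r-k}$, since it uses only that the chosen rules have $p$-cost at most $w$. The same argument applies to every Borel trace, which is again countably separable. □

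**Example 17.** Let $r=n=2$, and let $\mathcal C$ consist of the sets $U_0\times U_1\subset[0,1]^2$, where each $U_i$ is a finite union of open intervals. This countably separable class is the obstruction to the $\epsilon$-net method found in [12, Example 11]. We show that
$$\operatorname{err}_{\mathcal C}(m,\delta)\asymp\min\{1,t/m\}.$$

A member containing $(x,y')$ and $(x',y)$ also contains $(x,y)$. So each point of a shattered set is alone in its row or in its column. Thus $v_2(m)\le2m$, and Proposition 16 gives the upper bound.

For the lower bound, take an $m\times m$ box $A_0\times A_1$ in $(0,1)^2$ and a point $x\in A_0$. Choose an open interval $J$ with $J\cap A_0=\{x\}$, and disjoint open intervals $J_y\ni y$ for $y\in A_1$. For $T\subset A_1$, put $f_T=J\times\bigcup_{y\in T}J_y$. The restriction of $f_T$ to $V((x,y))$ does not depend on whether $y\in T$. Hence every rule makes at least $m/2$ mistakes in the face $\{x\}\times A_1$ for some $T$. This gives $g_{\mathcal C}(m,t)\ge tm/2$, and Proposition 16 applies again.
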